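\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large\bf The Dantzig selector: When Does $\ell_1-\alpha\ell_2$ Minimization Change the Solution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell_1-\alpha\ell_2$ Dantzig selector $(0<\alpha\le1)$ of Ge and Li minimizes a nonconvex penalty over the same polyhedron as the classical Dantzig selector. We ask whether it returns a different vector. We consider Gaussian matrices, Gaussian noise and strong $s$-sparse signals, in a regime where the classical selector makes $o(s)$ false selections. We prove that the two solutions are exactly equal with probability $e^{-\Lambda}+o(1)$, where $\Lambda$ is explicit and does not depend on $\alpha$. This gives a sharp threshold in the number of measurements, which lies strictly below the threshold for support recovery. With high probability, the solutions agree if and only if every variable selected by the classical selector has a tight constraint. The number of variables without this property is asymptotically Poisson. The proof rests on an exact formula for the joint law of the primal and dual solutions of a reduced linear program.
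\end{abstract}

\section{Introduction}\label{s1}

\subsection{Signal Recovery}

Let $x\in\R^n$ be an $s$-sparse signal, observed through $b=Ax+e$ with $A\in\R^{m\times n}$ and noise $e\in\R^m$. The Dantzig selector of Cand\`es and Tao \cite{CT}, or $\ell_1$-DS, is the solution $\hat x_0$ of
\begin{equation}\label{DS}
\min_{z\in\R^n}\ \|z\|_1\quad\text{subject to}\quad\|A^\top(b-Az)\|_\infty\le\eta .
\end{equation}
The penalty $\ell_1-\alpha\ell_2$ is a widely used nonconvex substitute for the $\ell_1$ norm \cite{LY,YLHX}. Ge and Li \cite{GL} combined it with the Dantzig constraint and obtained the $\ell_1-\alpha\ell_2$-DS
\begin{equation}\label{DSa}
\min_{z\in\R^n}\ \|z\|_1-\alpha\|z\|_2\quad\text{subject to}\quad\|A^\top(b-Az)\|_\infty\le\eta ,
\end{equation}
whose minimizers we denote by $\hat x_\alpha$. They proved error bounds under restricted isometry conditions and reported numerical gains over \eqref{DS}.

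Error bounds leave a more basic question open: \emph{is $\hat x_\alpha$ different from $\hat x_0$ at all?} The question is specific to the polyhedral constraint. A minimizer on a curved boundary usually moves when the objective is tilted, but a vertex can stay where it is. For instance, if $A^\top A$ is the identity and $\alpha<1$, both programs return the soft thresholding of $A^\top b$.

We know of no earlier study of this question, but three lines of work are close. Mangasarian and Meyer \cite{MM} showed that a unique solution of a linear program survives sufficiently small perturbations of the objective. The admissible size depends on the data, so this does not decide the matter for a given $\alpha$. Conditions under which \eqref{DS} agrees with the Lasso appear in \cite{AR,JRL,MRY}. Wainwright \cite{W} found the threshold for exact support recovery by the Lasso with Gaussian matrices. Above that threshold there is a closed-form candidate solution whose optimality can be checked directly. We shall see that the transition between $\hat x_\alpha=\hat x_0$ and $\hat x_\alpha\ne\hat x_0$ occurs where $\hat x_0$ has polynomially many false entries and is not a Lasso solution.

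\subsection{Contributions}

Let $A$ have independent $\mathcal N(0,1/m)$ entries, let $e$ have independent $\mathcal N(0,\sigma^2)$ entries, and suppose that, as $n\to\infty$,
\begin{equation}\label{scal}
\frac{\log s}{\log n}\to\gamma\in(0,1),\qquad
\frac{m}{2s\log n}\to\beta\in(0,\infty),\qquad
\frac{2\sigma^2\log n}{\eta^2}\to\theta\in(0,1].
\end{equation}
The choice $\eta=\sigma\sqrt{2\log n}$ of \cite{CT} corresponds to $\theta=1$. Put $\beta_\theta=\beta/(1+\theta\beta)$ and
\begin{equation}\label{Lam}
a^2=\frac{s}{m-s},\quad \omega^2=\frac{m-s}{m}\frac{\sigma^2}{\eta^2},\quad \tau^2=a^2+\omega^2,\quad
\Lambda=\frac{4n^2\omega^2}{\pi ma\tau^3}\exp\Big(-\frac1{2a^2}-\frac1{2\tau^2}\Big).
\end{equation}
Then $\Lambda=n^{2-\gamma-\beta-\beta_\theta+o(1)}$. For strong signals, and for $\beta>\gamma$ and $\beta_\theta>1-\gamma$, we prove the following.
\begin{enumerate}
\item[(i)] Let $L$ be the number of indices $j$ in the support of $\hat x_0$ with $|\ip{A_j}{b-A\hat x_0}|<\eta$. Then $\PP(L=0)=e^{-\Lambda}+o(1)$, and $L$ has a Poisson limit whenever $\Lambda$ converges (Theorem \ref{T1}).
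\item[(ii)] With high probability, $L=0$ implies that $\hat x_0$ is the unique global minimizer of \eqref{DSa} for all $\alpha\le1$, and $L\ge1$ implies that it is not even a local minimizer (Theorem \ref{T2}). Hence, for each fixed $0<\alpha\le1$,
\[
\PP(\hat x_\alpha=\hat x_0)=e^{-\Lambda}+o(1),
\]
and there is a sharp transition on the curve $\beta+\beta_\theta=2-\gamma$.
\item[(iii)] On both sides of this curve, the two selectors have the same squared error $(1+o(1))s\eta^2$.
\end{enumerate}

Three ideas are borrowed. We eliminate the true support as in the primal--dual witness method \cite{W}. We use optimality conditions as a change of variables, as Zhou \cite{Z} did for the Lasso. We then compare solutions that differ by a few columns, in the spirit of the insertion identities for Gibbs point processes \cite{NZ}.

\subsection{Organization and Notations}

Section \ref{s2} states the assumptions and reduces \eqref{DS} to a problem off the support of $x$. Section \ref{s3} finds the law of $L$. Section \ref{s4} compares the two selectors, and Section \ref{s5} concludes.

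We write $A_j$ for a column and $A_E$ for the submatrix with columns in $E$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\mathrm{Id}$ the identity, and $P_{\mathcal V}$ the orthogonal projection onto $\mathcal V$. The density of $\mathcal N(0,t^2\mathrm{Id})$ in any dimension is $\varphi_t$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We always take $n$ large, and ``w.h.p.'' means with probability tending to one.

\section{Preliminaries}\label{s2}

The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $A$ and $e$ are independent and Gaussian as above, and \eqref{scal} holds with $\beta>\gamma$ and $\beta_\theta>1-\gamma$.
\item[(A2)] The signal $x$ is deterministic with support $S$, $|S|=s$, and
\[
\min_{j\in S}|x_j|\ge8\eta,\qquad \|x\|_\infty=o(\|x\|),\qquad \|x\|_1\ge c\sqrt s\,\|x\|.
\]
\end{enumerate}
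The last two conditions hold, for example, when the nonzero magnitudes are within a fixed factor of each other. In the proofs we rescale so that $\eta=1$. We fix $\kappa$ with $\max\{0,1-\beta_\theta\}<\kappa<\gamma$ and put
\[
k=\lfloor n^\kappa\rfloor,\qquad \delta=\sqrt{k/s}\,\log n .
\]
Then $\delta\le n^{-c}$ and $\Lambda\le kn^{-c}$. The numbers $a^2,\omega^2,\tau^2$ are all of order $1/\log n$.

\begin{definition}
Let $z\ne0$ be feasible. A vector $v\in\R^n$ is an \emph{$\alpha$-certificate} for $z$ if
\[
A^\top Av+\alpha z/\|z\|\in\partial\|z\|_1,\qquad A^\top(b-Az)\in\partial\|v\|_1 .
\]
\end{definition}

By linear programming duality, such a $v$ exists if and only if $z$ minimizes $\|z'\|_1-\alpha\ip{z}{z'}/\|z\|$ over feasible $z'$. This convex function majorizes the objective of \eqref{DSa} and agrees with it at $z$. So every nonzero local minimizer of \eqref{DSa} has an $\alpha$-certificate. If $v$ is one and $z+u$ is feasible, then $v_j(A^\top Au)_j\ge0$, because the $j$th constraint is tight when $v_j\neq0$. Therefore
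\begin{equation}\label{growth}
\|z+u\|_1-\|z\|_1-\alpha\frac{\ip zu}{\|z\|}\ \ge\ \sum_j|v_j|\,|(A^\top Au)_j|+\sum_{j:\,z_j=0}\big(1-|(A^\top Av)_j|\big)|u_j| .
\end{equation}

We now eliminate the coordinates in $S$. Put
\[
T=S^c,\quad d=m-s,\quad\rho=d/m,\quad\zeta=\operatorname{sign}(x_S),\quad G=A_S^\top A_S,\quad A_S^\dagger=G^{-1}A_S^\top,\quad y_0=A_SG^{-1}\zeta .
\]
Identify $\operatorname{range}(A_S)^\perp$ with $\R^d$. For $j\in T$, decompose orthogonally
\[
A_j=Z_j\frac{y_0}{\|y_0\|^2}+\Theta_j+\sqrt\rho\,B_j,\qquad e=e'+f/\sqrt\rho ,
\]
where $\Theta_j\in\operatorname{range}(A_S)\cap y_0^\perp$, $e'\in\operatorname{range}(A_S)$ and $B_j,f\in\R^d$. Given $A_S$, the variables $Z,\Theta,B,e',f$ are independent and Gaussian. The entries of $Z$, $B$ and $f$ have variances $\|y_0\|^2/m$, $1/d$ and $\omega^2$. The \emph{reduced system} for $h,\nu\in\R^T$ is
\begin{equation}\label{red}
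p:=Z+B^\top B\nu\in\partial\|h\|_1,\qquad q:=Y-B^\top Bh\in\partial\|\nu\|_1,\qquad\text{where }Y=Z+B^\top f .
\end{equation}
Its solutions are the optimal pairs of the dual linear programs
\begin{equation}\label{LP}
\min\{\|h\|_1-\ip Zh:\|q\|_\infty\le1\},\qquad\max\{\ip Y\nu-\|\nu\|_1:\|p\|_\infty\le1\}.
\end{equation}
Given a solution, define $z,v\in\R^n$ by
\begin{equation}\label{lift}
z_T=h/\rho,\quad v_T=\nu/\rho,\quad z_S=x_S+A_S^\dagger(e-A_Tz_T)-G^{-1}\zeta,\quad v_S=G^{-1}\zeta-A_S^\dagger A_Tv_T .
\end{equation}
Then $Av=y_0+B\nu/\sqrt\rho$ and $b-Az=y_0+(f-Bh)/\sqrt\rho$. Hence $A^\top Av=(\zeta,p)$ and $A^\top(b-Az)=(\zeta,q)$. So $v$ is a $0$-certificate for $z$ as soon as $z_S$ and $v_S$ have the signs $\zeta$.

\begin{lemma}\label{L1}
The following statements hold w.h.p.
\begin{enumerate}
\item[(a)] Uniformly over $U\subset T$ with $|U|\le k$, we have $\|A_{S\cup U}^\top A_{S\cup U}-\mathrm{Id}\|=o(1)$ and $\|B_U^\top B_U-\mathrm{Id}\|\le\delta$.
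\item[(b)] For all $u\in\R^T$, we have $\|u\|\le4\|Bu\|+C\|u\|_1/\sqrt s$ and $\|A_Tu\|\le C(\|u\|+\|u\|_1/\sqrt s)$.
\item[(c)] $\|y_0\|^2/m=(1+O(m^{-1/3}))a^2$, $\ \|G^{-1}\zeta-\zeta\|_\infty\le\sqrt{\gamma/\beta}+o(1)$, and $\|A_S^\dagger e\|_\infty\le\sqrt{\theta\gamma}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The singular values of an $m\times r$ matrix with independent $\mathcal N(0,1/m)$ entries lie within $\sqrt{r/m}+t$ of $1$, except with probability $2e^{-mt^2/2}$ \cite{DSz}. A union bound gives (a), and also $\max_{|U|\le s}\|A_U\|\le C$. The latter yields the second bound in (b) on splitting $u$ into blocks of $s$ entries of decreasing size. The first bound in (b) follows from \cite[Theorem 1]{RWY}, by which w.h.p. $\|Bu\|\ge\|u\|/4-9\sqrt{(\log n)/d}\,\|u\|_1$ for all $u$.

For (c), the variable $sm/\|y_0\|^2$ has the law $\chi^2_{d+1}$. Invert $G$ by blocks in an orthonormal basis that starts with $\zeta/\sqrt s$. This gives $G^{-1}\zeta=(1+o(1))(\zeta+\sqrt s\,w)$, where $w$ is rotation invariant in $\zeta^\perp$ and $\|w\|^2=(1+o(1))s/m$. Thus $\sqrt s\|w\|_\infty\le(1+o(1))\sqrt{2s\log s/m}$. Finally, the $s$ entries of $A_S^\dagger e$ are conditionally Gaussian with variance $(1+o(1))\sigma^2$.
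\end{proof}

All computations for \eqref{red} are made conditionally on an $A_S$ that satisfies the first estimate in (c). Replacing $a^2$ by $\|y_0\|^2/m$ changes $\Lambda$ by a factor $1+o(1)$. We make this replacement, so that $Z_j\sim\mathcal N(0,a^2)$.

\section{Active Sets of the L1-DS}\label{s3}

\subsection{Auxiliary Lemmas on Active Sets}

For a solution of \eqref{red}, put
\[
J=\operatorname{supp}h,\quad I=\operatorname{supp}\nu,\quad U=I\cup J,\quad K=I\cap J,\quad I'=I\setminus J,\quad J'=J\setminus I,\quad g=f-B(h+\nu).
\]
We call $U$ the active set and write $H_{EF}=B_E^\top B_F$ and $H_E=H_{EE}$. Subtracting the two equations in \eqref{red} gives
\begin{equation}\label{pin}
\ip{B_j}{g}=q_j-p_j .
\end{equation}
The \emph{state} of $j\in U$ is $\xi_j=(h_j,p_j,\nu_j,q_j)$. It has two free coordinates: $(h_j,\nu_j)$ if $j\in K$, $(p_j,\nu_j)$ if $j\in I'$, and $(h_j,q_j)$ if $j\in J'$. We write $d\xi_j$ for Lebesgue measure in these coordinates.

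\begin{definition}
A \emph{configuration} on $U$ is a family $(g,(\xi_j,B_j)_{j\in U})$ satisfying \eqref{pin}. It is \emph{balanced} if $I=J$. It is \emph{regular} if
\[
|U|\le k,\qquad\|h\|^2+\|\nu\|^2\le k,\qquad\|H_U-\mathrm{Id}\|\le\delta,\qquad|\omega_g/\omega-1|\le\delta,\quad\text{where }\omega_g=\|g\|/\sqrt d .
\]
\end{definition}

Deleting indices, while keeping $g$ and the other pairs $(\xi_j,B_j)$, preserves regularity. This is the reason for using $g$ instead of $f$. Note that $\|g\|^2\asymp s$ in a regular configuration.

Let $\mathsf P_j$ be the law $\mathcal N(0,\mathrm{Id}/d)$ of $B_j$ conditioned on \eqref{pin}. For an independent copy $(Z_*,B_*)$ of $(Z_j,B_j)$, let $\varpi(y,g)$ be the probability that $|Z_*+\ip{B_*}y|>1$ or $|Z_*+\ip{B_*}{y+g}|>1$.

\begin{lemma}\label{L2}
Fix $U\subset T$ with $|U|<d$, and consider the event that \eqref{red} has a solution with active set $U$. Almost surely on this event, the solution is unique, $|I|=|J|$, $H_{IJ}$ is invertible, $|p_j|<1$ off $J$, and $|q_j|<1$ off $I$. The law of its configuration, restricted to this event, is
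\begin{equation}\label{law}
(\det H_{IJ})^2\;W\;\prod_{j\in U}\mathsf P_j(dB_j)\,d\xi_j\;dg,
\end{equation}
where
\[
W=\varphi_\omega\big(g+B(h+\nu)\big)\,\big(1-\varpi(B\nu,g)\big)^{|T|-|U|}\prod_{j\in U}\varphi_a\big(p_j-\ip{B_j}{B\nu}\big)\,\varphi_{\omega_g}(q_j-p_j).
\]
Given this event, $A_{S\cup U}$ and $e$, the other columns of $A$ are independent Gaussian vectors conditioned on $|p_j|\le1$ and $|q_j|\le1$.
\end{lemma}

\begin{proof}
First keep only the columns in $U$, and fix $B_U$. Almost surely all minors of $H_U$ are nonzero, and $(Z_U,Y_U)$ has a density. Once $I$, $J$ and the signs are fixed, the map
\[
\xi\mapsto(Z_U,Y_U)=(p-H_U\nu,\ q+H_Uh)
\]
is affine. Its first component depends on $(p_{U\setminus J},\nu_I)$ and its second on $(q_{U\setminus I},h_J)$. If $|I|\ne|J|$, its image is a null set. The same holds for the image of the states with $|p_j|=1$ for some $j\notin J$, or $|q_j|=1$ for some $j\notin I$. If $|I|=|J|$, the absolute Jacobian is $(\det H_{IJ})^2$.

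A solution for the columns in $U$ solves the full system exactly when the other columns satisfy $|p_j|,|q_j|\le1$. These inequalities are then almost surely strict. By complementary slackness, any other optimal $h'$ is supported in $J$ and satisfies $H_{IJ}(h'-h)_J=0$, so $h'=h$. The same argument applies to $\nu$. This proves uniqueness and the last assertion, and it accounts for the power of $1-\varpi$.

It remains to change variables in $\varphi_a(Z_U)\varphi_\omega(f)\,dZ_U\,df\,\PP(dB_U)$. Let $f^\perp$ be the component of $f$ orthogonal to the range of $B_U$. Then
\[
dZ_U\,df=(\det H_U)^{-1/2}(\det H_{IJ})^2\,d\xi\,df^\perp .
\]
For fixed $\xi$ and $B_U$, the vector $g$ ranges over the affine space \eqref{pin}, with surface measure $df^\perp$. Moreover,
\[
(\det H_U)^{-1/2}\,df^\perp\,\PP(dB_U)=\prod_{j\in U}\varphi_{\omega_g}(q_j-p_j)\,\mathsf P_j(dB_j)\;dg .
\]
Indeed, consider the level set \eqref{pin} of the map $(g,B_U)\mapsto B_U^\top g$. Both sides equal its surface measure, divided by the Jacobian of this map and multiplied by the Gaussian density of $B_U$. This gives \eqref{law}.
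\end{proof}

\begin{lemma}\label{L3}
W.h.p. the system \eqref{red} has a unique solution, its configuration is regular, and at most $k$ indices satisfy $|p_j|>1-c$. Moreover, w.h.p. the vector $z$ in \eqref{lift} is the unique solution of \eqref{DS}, $L=|I'|=|J'|$, and
\begin{equation}\label{onS}
\min_{j\in S}\zeta_jv_j\ge c,\qquad\|z_S-x_S\|_\infty\le3,\qquad\|z-x\|^2=(1+o(1))s .
\end{equation}
\end{lemma}

\begin{proof}
Given $f$, the $Y_j$ are independent centered Gaussians, w.h.p. with variance $(1+o(1))/(2\beta_\theta\log n)$. The $Z_j$ have smaller variance. So we can fix $\varepsilon>0$ and $k_0=n^{\kappa_0}$ with $0<\kappa_0<\kappa$ such that, w.h.p., the set
\[
U_0=\{j:\max(|Z_j|,|Y_j|)>1-2\varepsilon\}
\]
has at most $k_0$ elements and $\|Z\|_\infty+\|Y\|_\infty\le C$. By Lemma \ref{L1}(b), for $X\in\{Z,Y\}$ and all $u$,
\begin{equation}\label{coer}
\|u\|_1-\ip Xu\ge2\varepsilon\|u\|_1-C\sqrt{k_0}\|u\|\ge\varepsilon\|u\|_1-C\sqrt{k_0}\|Bu\| .
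\end{equation}
The left side is thus nonnegative on $\ker B$. By Farkas' lemma both programs in \eqref{LP} are feasible, so a solution exists.

For any solution, \eqref{red} gives
\[
\|h\|_1-\ip Zh+\|\nu\|_1-\ip Y\nu=0,\qquad\|Bh\|^2=\ip h{Y-q}\le C\|h\|_1,\qquad\|B\nu\|^2=\ip\nu{p-Z}\le C\|\nu\|_1 .
\]
With \eqref{coer}, this yields $\|h\|_1+\|\nu\|_1\le Ck_0$. Hence $\|Bh\|^2$, $\|B\nu\|^2$, $\|h\|^2$ and $\|\nu\|^2$ are at most $Ck_0$. If $j\notin U_0$ and $\max(|p_j|,|q_j|)>1-\varepsilon$, then $|\ip{B_j}{B\nu}|\ge\varepsilon$ or $|\ip{B_j}{Bh}|\ge\varepsilon$. By Lemma \ref{L1}(a), any set of at most $k$ such indices has at most $Ck_0$ elements. So there are at most $Ck_0$ of them in all. Regularity follows, since $\|g-f\|\le C\sqrt{k_0}$. Lemma \ref{L2} gives uniqueness.

For $u\in\{h,\nu\}$ we have
\begin{equation}\label{back}
A_S^\dagger A_Tu=G^{-1}\zeta\,\ip Zu/\|y_0\|^2+A_S^\dagger\Theta u .
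\end{equation}
The first term has entries $O(k/s)$. Since $\Theta$ is independent of $u$, the second has conditionally Gaussian entries of variance $O(k/m)$. Both terms are therefore $o(1)$ in the maximum norm. Now \eqref{onS} follows from \eqref{lift}, Lemma \ref{L1}, $\beta>\gamma$ and $\sigma\to0$. In particular $z_S$ and $v_S$ have the signs $\zeta$, so $z$ solves \eqref{DS}. If $z+u$ is another solution, \eqref{growth} shows that $u$ is supported in $S\cup J$ and $A_{S\cup I}^\top Au=0$. The matrix $A_{S\cup I}^\top A_{S\cup J}$ has determinant $\det G\det(\rho H_{IJ})\ne0$, so $u=0$.
\end{proof}

We next add columns to a configuration. A \emph{base} is a regular balanced configuration, on a set $K$. Given a base, consider the six vectors
\begin{equation}\label{six}
u\in\{h_K,\ \nu_K,\ p_K-H_K\nu_K,\ H_K^{-1}h_K,\ H_K^{-1}p_K,\ H_K^{-1}q_K\}.
\end{equation}
Each has norm at most $C\sqrt k$. Let $\mathcal W$ be the projection onto $g^\perp$ of the span of the vectors $B_Ku$. For additional pairs $(\xi_j,B_j)_{j\in V}$ satisfying \eqref{pin}, put
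\[
\Xi=\sum_{j\in V}(1+h_j^2+\nu_j^2),\qquad\chi=d\sum_{j\in V}\|P_{\mathcal W}B_j\|^2 .
\]
Under $\prod\mathsf P_j$, the variable $\chi$ is chi-square with at most $6|V|$ degrees of freedom. By \eqref{pin}, the component of $B_j$ along $g$ contributes $(q_j-p_j)\ip{q_K-p_K}u/\|g\|^2=O(k/s)$ to $\ip{B_j}{B_Ku}$. Hence
\begin{equation}\label{cross}
\|B_V^\top B_Ku\|\le\delta\sqrt{\Xi+\chi}\qquad\text{for all $u$ in \eqref{six}.}
\end{equation}

\begin{lemma}\label{L4}
Suppose that $\Xi\le2k$ and $\|H_{K\cup V}-\mathrm{Id}\|\le2\delta$. Then adding $V$ to the base multiplies $W$ by
\[
e^{O(n^{-c}(\Xi+\chi))}\prod_{j\in V}\psi(\xi_j),\qquad\text{where}\quad\psi(\xi_j)=\varphi_a(p_j-\nu_j)\,\varphi_\omega(q_j-p_j+h_j+\nu_j).
\]
\end{lemma}

\begin{proof}
We treat the factors of $W$ in turn, using \eqref{cross} and $a^{-2},\omega^{-2}=O(\log n)$.

The vector $p_K-H_K\nu_K$ of arguments of the old factors $\varphi_a$ is shifted by $-H_{KV}\nu_V$. Its squared norm changes by $O(\delta(\Xi+\chi))$. The new arguments form the vector
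\[
p_V-\nu_V-(H_V-\mathrm{Id})\nu_V-H_{VK}\nu_K,
\]
whose squared norm is $\|p_V-\nu_V\|^2+O(\delta(\Xi+\chi))$.

By \eqref{pin}, $\|g+B(h+\nu)\|^2$ increases by
\[
\sum_{j\in V}\big[(q_j-p_j+h_j+\nu_j)^2-(q_j-p_j)^2\big]+O(\delta(\Xi+\chi)).
\]
Also $\varphi_{\omega_g}(q_j-p_j)=\varphi_\omega(q_j-p_j)e^{O(\delta\log n)}$. These factors together give $\prod\psi(\xi_j)$ with the stated error.

Finally, $\varpi$ is the probability that a centered Gaussian vector lies outside $[-1,1]^2$. Before and after the addition, its covariance is within $n^{-c}$ of $\left(\begin{smallmatrix}a^2&a^2\\a^2&\tau^2\end{smallmatrix}\right)$, whose eigenvalues are of order $1/\log n$. Differentiating the Gaussian density shows that, in this neighborhood, $\varpi$ and its derivatives in the covariance are at most $n^{-\beta_\theta+o(1)}$. By \eqref{pin} and \eqref{cross}, the covariance changes by $O((\Xi+\chi)/d)$. So the logarithm of $(1-\varpi)^{|T|-|U|}$ changes by at most
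\[
n^{1-\beta_\theta-\gamma+o(1)}(\Xi+\chi)+n^{-\beta_\theta+o(1)}|V| .
\]
This is $O(n^{-c}(\Xi+\chi))$ because $\beta_\theta>1-\gamma$.
\end{proof}

Every regular configuration arises from a unique base by adding $V=I'\cup J'$. In the next lemma, $\Xi$ and $\chi$ refer to this decomposition. Let $P_\ell$ be the probability that the solution of \eqref{red} is regular with $|J'|=\ell$.

\begin{lemma}\label{L5}
Uniformly in $\ell\ge1$,
\begin{equation}\label{Pl}
P_\ell\le P_0\frac{((1+o(1))\Lambda)^\ell}{\ell!},\qquad P_0\le(1+o(1))e^{-(1-o(1))\Lambda}.
\end{equation}
Moreover, w.h.p.
\begin{equation}\label{typ}
L\le(1+\Lambda)\log n,\qquad\Xi+\chi\le L\log n,\qquad\|h_{J'}\|_1\le3L .
\end{equation}
\end{lemma}

\begin{proof}
Fix a base and $1\le\ell\le k$. There are $((1+o(1))n)^{2\ell}/\ell!^2$ choices of $I'$ and $J'$.

\emph{States.} For a state in $J'$ with $p_j=1$, we have $\psi=\varphi_a(1)\varphi_\omega(h_j+q_j-1)$ on $h_j>0$, $|q_j|<1$. For a state in $I'$ with $q_j=1$, we have $\psi=\varphi_\tau(1)\varphi_{a\omega/\tau}(p_j-\nu_j-a^2/\tau^2)$ on $\nu_j>0$, $|p_j|<1$. Counting both signs, the total masses of $\psi$ on these two types of states are
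\begin{equation}\label{mass}
(4+o(1))\varphi_a(1)\qquad\text{and}\qquad(2+o(1))\varphi_\tau(1)\,\omega^2/\tau^2 .
\end{equation}
Their product is $(1+o(1))m\Lambda/n^2$.

\emph{Determinant.} Let $\Pi$ be the projection onto $\operatorname{range}(B_K)^\perp$. Adding $V$ multiplies $\det H_{IJ}$ by $\det M$, where $M=B_{I'}^\top\Pi B_{J'}$. Put
\begin{equation}\label{Vg}
\mathcal V=\operatorname{span}(B_K,g)^\perp,\qquad g'=\Pi g/\|\Pi g\| .
\end{equation}
Then $M=M_0+(B_{I'}^\top g')(B_{J'}^\top g')^\top$ with $M_0=B_{I'}^\top P_{\mathcal V}B_{J'}$. Under $\prod\mathsf P_j$ the matrix $M_0$ and the two vectors are independent, and $\EE\ip{B_j}{g'}^2\le C/s$. With $d'=d-|K|-1$, conditioning on $B_{I'}$ gives
\[
D_\ell:=\EE(\det M_0)^2=\ell!\,d'(d'-1)\cdots(d'-\ell+1)/d^{2\ell}.
\]
The law of $M_0$ is invariant under orthogonal maps on either side, so we may place the rank-one term in the $(1,1)$ entry. On expanding the square, the cross term has mean zero, as is seen by changing the sign of the first row. Thus, uniformly in the states,
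\begin{equation}\label{det}
\EE(\det M)^2=D_\ell+O(\ell^2/s^2)D_{\ell-1}=\ell!\,\big((1+o(1))/m\big)^\ell .
\end{equation}

\emph{Summation.} Define a probability measure $Q$ as follows. The $2\ell$ states are independent, with densities proportional to $\psi$. Given the states, $B_V$ has law proportional to $(\det M)^2\prod\mathsf P_j$. Let $\mathcal E$ be an event on which Lemma \ref{L4} applies. By \eqref{law}, \eqref{mass} and \eqref{det}, the extensions in $\mathcal E$ have total weight
\begin{equation}\label{ratio}
\frac{((1+o(1))\Lambda)^\ell}{\ell!}\;\EE_Q\big[e^{O(n^{-c}(\Xi+\chi))};\ \mathcal E\big]
\end{equation}
relative to the base.

A polynomial $F$ of degree $r$ in Gaussian variables satisfies $\|F\|_{L^4}\le3^{r/2}\|F\|_{L^2}$ \cite[Theorem 5.10]{J}. Apply this to $\det M$, which has degree $2\ell$. By the Cauchy--Schwarz inequality, given the states, $\EE_Q\phi\le9^\ell(\EE\phi^2)^{1/2}$ for all $\phi\ge0$, where $\EE$ refers to $\prod\mathsf P_j$. By the formulas for $\psi$, the excess of $|h_j|$ or $|\nu_j|$ over $2$ has a Gaussian tail of scale at most $\omega$. Consequently
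\begin{equation}\label{Qb}
\EE_Qe^{(\Xi+\chi)/8}\le C^\ell,\qquad Q(\Xi+\chi>\ell\log n)+Q(\|h_{J'}\|_1>3\ell)\le\epsilon_n^\ell,
\end{equation}
where $\epsilon_n\to0$. By the Cauchy--Schwarz and Jensen inequalities, the expectation in \eqref{ratio} is at most $(1+o(1))^\ell Q(\mathcal E)^{1/2}$. Integrating over the base proves the first bound in \eqref{Pl}.

For the second bound, take $\ell\le k/\log n$ and
\[
\mathcal E=\{\Xi+\chi\le\ell\log n,\ \|H_{K\cup V}-\mathrm{Id}\|\le2\delta\}.
\]
Under $\prod\mathsf P_j$ the mean of $B_V$ has norm $O(\sqrt{k/s})=o(\delta)$, so the second condition fails with probability at most $Ce^{-cd\delta^2}$. Since $d\delta^2\ge k\log^2n$, we get $Q(\mathcal E)=1-o(1)$. Thus \eqref{ratio} is at least $((1-o(1))\Lambda)^\ell/\ell!$. Different extensions correspond to disjoint events by Lemma \ref{L2}. Hence
\[
1\ge P_0\sum_{0\le\ell\le k/\log n}\frac{((1-o(1))\Lambda)^\ell}{\ell!},
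\]
which proves the second bound because $\Lambda\le kn^{-c}$.

The first statement in \eqref{typ} follows from \eqref{Pl}. By \eqref{ratio} and \eqref{Qb}, the probability that the solution is regular and one of the other two fails is at most $2e^{-\Lambda/2}(e^{2\sqrt{\epsilon_n}\Lambda}-1)$. This tends to zero uniformly in $\Lambda$.
\end{proof}

\subsection{Main Result on Active Sets}

\begin{theorem}\label{T1}
Under (A1) and (A2), w.h.p. the $\ell_1$-DS \eqref{DS} has a unique solution $\hat x_0$, and
\[
\PP(L=0)=e^{-\Lambda}+o(1).
\]
If $\Lambda\to\lambda<\infty$, then $L$ converges in law to the Poisson distribution with mean $\lambda$. If $\beta_\theta<1$, then w.h.p. $\hat x_0$ has $n^{1-\beta_\theta+o(1)}$ nonzero entries outside $S$.
\end{theorem}

\begin{remark}\label{R1}
If $\beta<1$, then w.h.p. $\hat x_0$ is not a Lasso solution. A Lasso solution would have a balanced configuration with $p_U=q_U$. Let $P'$ be the probability of a regular configuration of this kind. Add one column with $p_j=1$, $q_j=-1$, $0<h_j<3$ and $-1<\nu_j<0$. These states have $\psi$-mass $n^{-\beta+o(1)}$, and the added column is the only one with $p_j\ne q_j$. Lemmas \ref{L2} and \ref{L4} give $P'n^{1-\beta+o(1)}\le1$.
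\end{remark}

\begin{proof}
Lemma \ref{L3} gives uniqueness and $\sum_\ell P_\ell\to1$. So \eqref{Pl} yields $P_0\ge(1-o(1))e^{-(1+o(1))\Lambda}$, and hence $P_0=e^{-\Lambda}+o(1)$. If $\Lambda\to\lambda$, the upper bounds in \eqref{Pl} are summably dominated and converge to the Poisson probabilities. These sum to one, so each $P_\ell$ converges to the same limit.

The number of false entries is $|J|\le n^\kappa$. If $\beta_\theta<1$, we may take $\kappa$ arbitrarily close to $1-\beta_\theta$. Conversely, for small $\varepsilon>0$, w.h.p. there are $n^{1-(1+\varepsilon)^2\beta_\theta+o(1)}$ indices with $|Y_j|>1+\varepsilon$. Each has $|\ip{B_j}{Bh}|\ge\varepsilon$, so by Lemma \ref{L1}(a) their number is at most $2\varepsilon^{-2}\|Bh\|^2$. Finally, $\|Bh\|^2\le C\|h\|_1\le C\sqrt{|J|}\,\|Bh\|$, so $\|Bh\|^2\le C|J|$.
\end{proof}

\section{Comparison of the L1-$\alpha$L2-DS with the L1-DS}\label{s4}

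In this section we work on the events of Lemmas \ref{L1} and \ref{L3}, and $z=\hat x_0$.

\subsection{Auxiliary Lemmas for the Comparison}

The first lemma will turn a certificate into a proof of global optimality.

\begin{lemma}\label{L6}
Let $E\supset S$ with $|E\setminus S|\le k$, and let $z+u$ be feasible. Put $D=\|u_{E^c}\|_1+\|A_E^\top Au\|_1$. Then $\|u\|\le C(\sqrt D+D/\sqrt s)$.
\end{lemma}

\begin{proof}
We have $\sqrt\rho\,\|Bu_T\|\le\|Au\|$ and $\|u_T\|_1\le\sqrt k\|u_T\|+D$. So Lemma \ref{L1}(b) bounds both $\|u_T\|$ and $\|A_Tu_T\|$ by $C(\|Au\|+D/\sqrt s)$. Since $\|u_S\|\le2\|Au\|+2\|A_Tu_T\|$, the same bound holds for $\|u\|$. Feasibility of $z$ and $z+u$ gives $\|A^\top Au\|_\infty\le2$. Hence $\|Au\|^2=\ip u{A^\top Au}\le2D+\sqrt{2D}\,\|u\|$, and the lemma follows.
\end{proof}

Let $t$ be the unique vector supported in $S\cup I$ such that $\Delta=At$ satisfies $A_{S\cup J}^\top\Delta=z_{S\cup J}$. An $\alpha$-certificate for $z$ is supported in $S\cup I$, and its image under $A^\top A$ is prescribed on $S\cup J$. So the only candidate is
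\begin{equation}\label{va}
v^\alpha=v-\alpha t/\|z\| .
\end{equation}
The projection of $\Delta$ onto the range of $A_S$ is $y_1=A_SG^{-1}z_S$, and the rest of $\Delta$ is $\sqrt\rho B_It_I$. Therefore
\begin{equation}\label{teq}
\rho H_{JI}t_I=r_J,\qquad\text{where }r=z_T-A_T^\top y_1 .
\end{equation}
Put $R=\|x\|/\sqrt s\ge8$. By (A2) and \eqref{onS}, we have $\|z\|\asymp R\sqrt s$ and $|z_j|\ge5$ on $S$.

\begin{lemma}\label{L7}
We can write $r=\lambda_1h-\lambda_2Z+N$, where w.h.p. $\lambda_1=1+o(1)$, $\lambda_2\ge5-o(1)$ and $\lambda_2\asymp R$. For a vector $u$ determined by $(Z,B,f)$, w.h.p. $\ip uN=o(R\|u\|)$. For any $n$ such vectors, w.h.p. $|\ip uN|\le CR\|u\|$ for all of them.
\end{lemma}

\begin{proof}
We have $A_T^\top y_1=\lambda_2Z+\Theta^\top y_1$ with $\lambda_2=\zeta^\top G^{-1}z_S/\|y_0\|^2$. By Lemma \ref{L1}(a) and (A2), $\lambda_2=(1+o(1))\|z_S\|_1/s$, which gives the claims on $\lambda_2$.

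By \eqref{lift} and \eqref{back}, $y_1=y_2-F\Theta h$. Here $F=\rho^{-1}A_SG^{-2}A_S^\top$ has norm at most $2$, and $y_2$ does not depend on $\Theta$ and has norm $O(R\sqrt s)$. The vector $\Theta^\top y_2$ is conditionally centered Gaussian with covariance at most $(CR^2/\log n)\mathrm{Id}$. If $h\ne0$, split $\Theta^\top F\Theta h$ into its components along $h$ and orthogonal to $h$. The first is $o(1)h$, because w.h.p. $\|\Theta h\|^2\le2(s/m)\|h\|^2$. Given $\Theta h$, the second is centered Gaussian with covariance at most $(Ck/m)\mathrm{Id}$. Collect the two Gaussian vectors in $N$ and apply the Gaussian tail bound to each.
\end{proof}

The next two lemmas show that $t$ behaves very differently when $L=0$ and when $L\ge1$.

\begin{lemma}\label{L8}
Let $\beta>1-\gamma/2$ and $\mu=(\log n)/\sqrt s$. W.h.p., if $L=0$, then
\[
|\nu_j|\ge\mu,\quad|t_j|\le CR\quad(j\in U),\qquad\qquad|p_j|\le1-\mu,\quad|\ip{A_j}\Delta|\le CR\quad(j\in T\setminus U).
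\]
\end{lemma}

\begin{proof}
Deleting one index $j$ from a base leaves a base. Adding it back multiplies $\det H_{IJ}$ by at most $1+\delta$. Consider any property of $j$ relative to the smaller base. By Lemmas \ref{L2} and \ref{L4}, the expected number of $j\in U$ with this property, on the event that the solution is regular and balanced, is at most
\[
2n\,\sup_{\text{bases}}\int\psi(\xi_j)\,\EE_{\mathsf P_j}\big[e^{n^{-c}(\Xi+\chi)};\ \text{the property holds}\big]\,d\xi_j .
\]
For each choice of signs, $\psi$ is the density of two independent centered Gaussians, $p_j-\nu_j$ and $q_j-p_j+h_j+\nu_j$, with variances $a^2$ and $\omega^2$. So the bound tends to zero for the property ``$|h_j|+|\nu_j|>C$ or $\chi>\log^2n$'' if $C$ is large. For the property $|\nu_j|<\mu$ it is $\mu n^{1-\beta+o(1)}$, which also tends to zero.

Let $E=U\setminus\{j\}$ and $u\in\{h_U,p_U\}$. Block inversion gives
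\[
(H_U^{-1}u)_j=\frac{u_j-\ip{B_j}{B_EH_E^{-1}u_E}}{\operatorname{dist}(B_j,\operatorname{range}B_E)^2},
\]
which is $O(1)$ by \eqref{cross} and the previous paragraph. Since $H_U^{-1}Z_U=H_U^{-1}p_U-\nu_U$, equation \eqref{teq} and Lemma \ref{L7} give $\|t_U\|_\infty\le CR$.

For the other indices, condition on $U$, $A_{S\cup U}$ and $e$. This fixes $\Delta$, and $\|\Delta\|\le2\|z\|$ because $I=J$. By Lemma \ref{L2}, each remaining column is Gaussian conditioned on an event of probability $1-o(1)$. So w.h.p. $|\ip{A_j}\Delta|\le C\|z\|\sqrt{(\log n)/m}\le CR$ for all of them. Before conditioning, $p_j$ has variance $(1+o(1))a^2$. The expected number of these columns with $|p_j|>1-\mu$ is thus at most $\mu n^{1-\beta+o(1)}\to0$.
\end{proof}

\begin{lemma}\label{L9}
W.h.p., if $L\ge1$, then
\[
\frac{\|t_{I'}\|}{\|z\|}\ge c\min\Big\{\sqrt L\,(\log n)^{1/4},\ \frac{\sqrt{s/L}}{\log n}\Big\}.
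\]
\end{lemma}

\begin{proof}
We use \eqref{typ} and the notation $\Pi$, $M$, $\mathcal V$, $g'$ from the proof of Lemma \ref{L5}. Put $w=p_{J'}/\sqrt L$, a unit vector, and $X=B_{J'}w$.

\emph{Step 1: one equation of \eqref{teq} has a large right side.} Define $u\in\R^J$ by $u_{J'}=w$ and $u_K=-H_K^{-1}B_K^\top X$. Then $\|u\|\le2$ and $B_Ju=\Pi X$. By \eqref{cross}, \eqref{typ} and $\|M\|\le2\delta$,
\begin{align*}
\ip u{h_J}&=\|h_{J'}\|_1/\sqrt L-\ip X{B_KH_K^{-1}h_K}\le(3+o(1))\sqrt L,\\
\ip u{Z_J}&=\sqrt L-\ip X{B_KH_K^{-1}p_K}-\nu_{I'}^\top Mw=(1+o(1))\sqrt L .
\end{align*}
Lemma \ref{L7} gives $\ip u{r_J}\le-cR\sqrt L$. Taking the inner product of \eqref{teq} with $u$, we obtain
\begin{equation}\label{big}
|\ip{\Pi X}{B_{I'}t_{I'}}|\ge cR\sqrt L .
\end{equation}

\emph{Step 2: the conditional law of $X'=P_{\mathcal V}X$.} Let $\mathcal F$ be generated by $A_S$, $e'$, $\Theta$, $U$, $g$, the states, $B_I$ and $B_{J'}-X'w^\top$. In \eqref{law}, the determinant is an affine function of $X'$. The weight $W$ depends on $X'$ only through $\varphi_a(Z_{J'})\varphi_\omega(f)$, and
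\[
Z_{J'}=Z^0-w\ip{X'}{B\nu},\qquad f=f^0+\ip w{h_{J'}}X',
\]
where $Z^0$, $f^0$ and $B\nu$ are $\mathcal F$-measurable. So, given $\mathcal F$, the law of $X'$ is a Gaussian law on $\mathcal V$, reweighted by the square of an affine function. This Gaussian law has covariance at most $\mathrm{Id}/d$, and its mean $\bar X$ satisfies
\[
\|\bar X\|\le d^{-1}\big(a^{-2}\|Z^0\|\,\|P_{\mathcal V}B\nu\|+\omega^{-2}\|h_{J'}\|\,\|P_{\mathcal V}f^0\|\big).
\]
The projection $P_{\mathcal V}$ annihilates $g$ and $B_K$. By regularity and \eqref{cross}, each of the four norms is therefore $O(\sqrt{\Xi+\chi})$. Hence $\|\bar X\|\le CL(\log n)/s$ on the event \eqref{typ}.

\emph{Step 3: $t_I$ lies in an $\mathcal F$-measurable space of dimension at most three.} Extend $w$ by zero to $\R^J$ and project \eqref{teq} onto $w^\perp$. The matrix $P_{w^\perp}H_{JI}$ is $\mathcal F$-measurable and has a one-dimensional kernel. The vector $P_{w^\perp}Z_J$ is also $\mathcal F$-measurable. By \eqref{lift} and \eqref{back}, $y_1$ is an $\mathcal F$-measurable affine function of the scalar $\ip Zh$. So $P_{w^\perp}r_J$ lies on an $\mathcal F$-measurable line, and the claim follows.

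\emph{Step 4: conclusion.} By the Cauchy--Schwarz inequality, the reweighting in Step 2 multiplies the second moment of a linear function of $X'-\bar X$ by at most $3$. Step 3 and Markov's inequality then show that w.h.p.
\[
|\ip{X'-\bar X}{B_{I'}t_{I'}}|\le(\log n)^{1/4}d^{-1/2}\|B_{I'}t_{I'}\| .
\]
Next, $\Pi X=X'+\ip X{g'}g'$. Since $\Pi g=g-B_KH_K^{-1}(q_K-p_K)$ has squared norm of order $s$, equations \eqref{pin} and \eqref{cross} give $\|B_{I'\cup J'}^\top g'\|^2\le CL/s$. Inserting these bounds into \eqref{big} yields
\[
cR\sqrt L\le\Big(\frac{(\log n)^{1/4}}{\sqrt d}+\frac{L\log n}s\Big)\|t_{I'}\| .
\]
The lemma follows from $d\asymp s\log n$ and $\|z\|\asymp R\sqrt s$.
\end{proof}

\subsection{Main Result of the Comparison}

\begin{theorem}\label{T2}
Assume (A1) and (A2), and fix $\alpha_0\in(0,1]$. The following statements hold w.h.p.
\begin{enumerate}
\item[(a)] If $L=0$, then $\hat x_0$ is the unique global minimizer of \eqref{DSa} for every $\alpha\in[0,1]$.
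\item[(b)] If $L\ge1$, then $\hat x_0$ is not a local minimizer of \eqref{DSa} for any $\alpha\in[\alpha_0,1]$.
\item[(c)] For every $\alpha\in[0,1]$, minimizers exist, and all of them satisfy
\[
\|\hat x_\alpha-\hat x_0\|^2\le n^{-c}s\eta^2,\qquad\|\hat x_\alpha-x\|^2=(1+o(1))s\eta^2 .
\]
\end{enumerate}
Consequently, for each fixed $\alpha\in(0,1]$ and any choice of minimizer,
\[
\PP(\hat x_\alpha=\hat x_0)=e^{-\Lambda}+o(1),
\]
with $\Lambda$ given by \eqref{Lam}. This probability tends to $1$ if $\beta+\beta_\theta>2-\gamma$, and to $0$ if $\beta+\beta_\theta<2-\gamma$.
\end{theorem}

\begin{remark}
Let $\beta^*$ solve $\beta+\beta_\theta=2-\gamma$. If $\theta/(1+\theta)<\gamma\le2/3$, then $\gamma<\beta^*<1$, and (A1) holds on both sides of $\beta^*$. For example, take $\eta=\sigma\sqrt{2\log n}$ and $s\sim n^{2/3}$. Then (A1) reads $\beta>2/3$, and
\[
\beta^*=(\sqrt{13}-1)/3\approx0.869 .
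\]
For $\beta^*<\beta<1$ the two selectors agree, although their common solution has $n^{1/(1+\beta)+o(1)}$ false entries and is not a Lasso solution (Theorem \ref{T1} and Remark \ref{R1}). As $\theta\downarrow0$, $\beta^*$ tends to $1-\gamma/2$, which corresponds to $m=2s\log(n/\sqrt s)$. If $\gamma\le\theta/(1+\theta)$, the selectors agree w.h.p. in the whole range (A1).
\end{remark}

\begin{remark}
Statements (a)--(c) and the threshold also hold for the uniform noise considered in \cite{GL}. More generally, let the $e_i/\sigma$ be independent copies of a fixed variable with a density, second moment $1$ and finite fourth moment. By rotation invariance, the law of $(A^\top A,A^\top e)$ given $e$ depends only on $\|e\|$. By Prokhorov's theorem \cite{P}, standardized sums of independent, identically distributed variables with a density and finite variance converge to a normal law in total variation. This applies to $\|e\|^2$ for both noise laws, with the same centering and the same order of scale. So the same events have vanishing probability under both.
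\end{remark}

\begin{proof}
(a) If $\beta\le1-\gamma/2$, then $\Lambda\ge n^c$ because $\beta_\theta<\beta$, so $\PP(L=0)\to0$. Assume therefore that $\beta>1-\gamma/2$ and $L=0$, and put $E=S\cup U$. By Lemma \ref{L1}(a), $\|t-z\|=o(\|z\|)$. So $\|t_S\|_\infty=o(\|z\|)$ by (A2). Since $R/\|z\|\asymp1/\sqrt s=o(\mu)$, Lemma \ref{L8} and \eqref{onS} show that, for every $\alpha\in[0,1]$, the vector \eqref{va} has the same signs as $v$ and satisfies
\[
|v_j^\alpha|\ge\mu/2\quad(j\in E),\qquad|(A^\top Av^\alpha)_j|\le1-\mu/2\quad(j\notin E).
\]
Thus $v^\alpha$ is an $\alpha$-certificate. Let $z+u$ be feasible, and let $D$ be as in Lemma \ref{L6}. The right side of \eqref{growth} is at least $\mu D/2$. On the other hand,
\[
\|z+u\|-\|z\|-\frac{\ip zu}{\|z\|}\le\min\Big\{\frac{\|u\|^2}{2\|z\|},\ 2\|u\|\Big\}\le\frac{CD}{\sqrt s}.
\]
The last step uses Lemma \ref{L6} and $\|z\|\ge\sqrt s$, with the first term of the minimum if $D\le s$ and the second otherwise. So the objective of \eqref{DSa} at $z+u$ exceeds its value at $z$ by at least $(\mu/2-C/\sqrt s)D$. This is positive unless $D=0$, and $D=0$ forces $u=0$.

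(b) Let $L\ge1$, and suppose that $z$ is a local minimizer for some $\alpha\ge\alpha_0$. Then \eqref{va} is an $\alpha$-certificate, so
\begin{equation}\label{need}
\big|p_j-\alpha\ip{A_j}\Delta/\|z\|\big|\le1\qquad(j\in T\setminus J).
\end{equation}
We show that w.h.p. this fails.

\textbf{Case I:} $\beta\ge1-\gamma/2$. Here $\Lambda\le\sqrt s\,n^{-c}$ because $\beta_\theta>1-\gamma$. By \eqref{typ}, the minimum in Lemma \ref{L9} is its first term, so $\|t\|\ge c\sqrt L(\log n)^{1/4}\|z\|$. However, \eqref{need} gives $\|A_{I'}^\top\Delta\|\le2\sqrt L\|z\|/\alpha_0$, and $\|A_{S\cup K}^\top\Delta\|\le\|z\|$ by the definition of $\Delta$. Lemma \ref{L1}(a) then gives $\|t\|\le4\sqrt L\|z\|/\alpha_0$, a contradiction.

\textbf{Case II:} $\beta<1-\gamma/2$. Since $1\le L\le k$, Lemmas \ref{L1}(a) and \ref{L9} give $\|\Delta\|/\|z\|\to\infty$. It follows that
\[
\ip\Delta{Av}=\ip{y_1}{y_0}+\ip{B_It_I}{B\nu}=o(\sqrt s\,\|\Delta\|),\qquad
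\ip\Delta g=\sqrt\rho\,\ip{t_I}{q_I-p_I}=o(\sqrt s\,\|\Delta\|).
\]
Also $\ip{Av}g=O(k)$, while $\|Av\|^2$ and $\|g\|^2$ are of order $s$. Condition on $U$, $A_{S\cup U}$ and $e$. For an independent Gaussian column $A_j$, the variables
\[
p_j,\qquad q_j-p_j,\qquad N_j'=\sqrt m\,\ip{A_j}\Delta/\|\Delta\|
\]
are jointly Gaussian. Their standard deviations are $(1+o(1))a$, $(1+o(1))\omega$ and $1$, and their correlations are $o(1)$. So the event
\[
1-m^{-1/2}<p_j<1,\qquad-\omega<q_j-p_j<0,\qquad-2<N_j'<-1
\]
has probability $n^{-\beta-\gamma/2+o(1)}$. On this event $|p_j|,|q_j|<1$, and \eqref{need} fails for all $\alpha\ge\alpha_0$. By Lemma \ref{L2}, the $(1-o(1))n$ columns outside $S\cup U$ fall into this event independently, each with at least this probability. Since $1-\beta-\gamma/2>0$, w.h.p. one of them does.

(c) Let $z+u$ be feasible, with an objective value in \eqref{DSa} at most that of $z$. Then $\|z+u\|_1-\|z\|_1\le\|u\|$. Take $E=S\cup\{j\in T:|p_j|>1-c\}$, with $c$ from Lemma \ref{L3}, and let $D$ be as in Lemma \ref{L6}. Apply \eqref{growth} to the $0$-certificate $v$. By \eqref{onS} and $\|A^\top Au\|_\infty\le2$, we get $c(D-2k)\le\|u\|$. Lemma \ref{L6} now gives $D\le Ck$ and $\|u\|^2\le Ck\le n^{-c}s$. So this sublevel set is compact, and minimizers exist. The error formula follows from \eqref{onS}.

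The last assertions follow from (a), (b) and Theorem \ref{T1}.
\end{proof}

\section{Conclusions}\label{s5}

Under (A1) and (A2), whether the term $-\alpha\|z\|_2$ changes the Dantzig selector can be read off, w.h.p., from the solution of one linear program. It does so exactly when some selected variable has a slack constraint. The number of such variables is asymptotically Poisson with the explicit mean \eqref{Lam}, which gives the threshold $\beta+\beta_\theta=2-\gamma$. Above the threshold, linear programming solves the nonconvex problem \eqref{DSa} to global optimality for all $\alpha\le1$ at once. Below it the solution moves, but its error is unchanged to first order.

The results are asymptotic, so they do not conflict with the small-scale experiments in \cite{GL}. They do not cover signals with weak entries, coherent matrices, or the ranges $\beta\le\gamma$ and $\beta_\theta\le1-\gamma$. In those two ranges the elimination of the true support in Section \ref{s2} is no longer justified, and the comparison remains open.

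\end{document}
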